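# When Does SGD with Normalization and Weight Decay Reach Equilibrium? Two Sharp Thresholds Near Interpolation

Claude

*Autonomous unpublished manuscript*

## Abstract

On a normalized model, SGD with learning rate $\eta$ and weight decay $\lambda$ is expected to reach an equilibrium, with a steady weight norm and an angular update (AU) near $\sqrt{2\lambda\eta}$. It is also observed to produce recurrent loss spikes. We determine which behavior occurs for the stationary laws of the discrete algorithm, as $\lambda\eta$ and the gradient noise $\sigma$ at the minimizers both tend to zero. We assume smooth losses, nondegenerate mini-batch noise, finitely many locally identical nondegenerate minimizers, and a landscape without traps. This class includes a mini-batch version of the Noisy Rayleigh Quotient. We prove that 1) the AU is in equilibrium if and only if $\lambda\eta=O(\sigma^2)$; and 2) the weight norm is in equilibrium if and only if $\lambda\eta\le\sigma^{2-o(1)}$. Past the second threshold, weight decay is balanced by jumps whose size does not shrink with $\lambda\eta$. If $\sigma$ is at least a power of $\lambda\eta$, the mean AU is the median of $\lambda\eta$, $\sigma$ and $\sqrt{\lambda\eta}$, up to a subpolynomial factor. We also prove that AU equilibrium fails at low loss when $\lambda\eta\gg\sigma^2$ and the minimizers form a manifold, with no condition on the other critical points.

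## 1 Introduction

Normalization makes the loss invariant under rescaling of the weights. Gradient steps then lengthen the weight vector, while weight decay (WD) shortens it. The resulting motion is called Spherical Motion Dynamics (SMD), and the literature gives two accounts of its long-run behavior.

In the first account, the two effects balance (van Laarhoven, 2017; Li et al., 2020; Wan et al., 2021; Kosson et al., 2023). The norm settles, and each step rotates the weights by about $\sqrt{2\lambda\eta}$. Wan et al. (2021) prove this for discrete SGD, assuming that the squared gradient norm has constant conditional mean and is bounded below. Li et al. (2022) and Wang & Wang (2022) study diffusion models. Our starting point is the paper [NRQ], which introduces the Noisy Rayleigh Quotient (NRQ). Using a diffusion with additive noise, it relates the convergence rate and the limiting risk to the equilibrium AU.

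In the second account, the norm shrinks until training destabilizes, and the cycle repeats (Lobacheva et al., 2021). That work derives conditions for a jump from assumed bounds on the gradient norm. More recent papers study a critical weight norm (Li et al., 2026), delayed spikes in batch-normalized linear models (Gao et al., 2026), and the probability of a large spike of SGD (Gess & Heydecker, 2026). Itin (2026) derives a finite-step formula for the equilibrium norm under additive noise, assuming that the norm is concentrated.

To our knowledge, no earlier result gives a necessary and sufficient condition that decides between the two accounts. The difficulty is that the gradient norm, on which both depend, is itself produced by the dynamics.

We obtain such a condition by restoring two features that the analysis of NRQ omits: finite steps, and randomness of the mini-batch Hessian. The deciding quantity is $\lambda\eta/\sigma^2$. In regression with label noise, $\sigma^2/2$ is the smallest attainable expected loss. Our contributions, all for stationary laws, are as follows.

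- For smooth models with a nondegenerate manifold of interpolating minimizers and nondegenerate mini-batch noise, we show that AU equilibrium is incompatible with low loss once $\lambda\eta\gg\sigma^2$ (Theorem 1).
- When the minimizers are also isolated and locally identical, and the landscape has no traps, we find the exact thresholds for equilibrium of the AU and of the norm (Theorems 2 and 3, Corollary 1). The thresholds differ: the norm can converge while almost every step is much smaller than $\sqrt{2\lambda\eta}$.
- In the same class, with $\sigma$ at least a power of $\lambda\eta$, we determine the typical AU, the mean AU and the frequency of jumps (Theorems 3 and 4).

The proofs use several known ideas. Multiplicative noise produces heavy tails at a fixed step size (Kesten, 1973; Gürbüzbalaban et al., 2021; Hodgkinson & Mahoney, 2021). Moments of random matrix products are governed by homogeneous eigenfunctions (Guivarc'h & Le Page, 2016). The mean-square stability threshold of SGD is also known (Ma & Ying, 2021; Mulayoff & Michaeli, 2024). Here the effective step size is random and is driven by the tails themselves, and our results concern this feedback.

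## 2 Mini-Batch Normalized Models

### 2.1 Problem set up

Let $X_n\in\mathbb R^p\setminus\{0\}$ and $x_n=X_n/|X_n|$. SGD with WD on a scale-invariant loss is

$$X_{n+1}=(1-\lambda\eta)X_n-\frac{\eta}{|X_n|}g_n,\qquad g_n=\nabla\ell_n(x_n)+\sigma h_n(x_n).\tag{1}$$

Here $\ell_n\ge0$ is the mini-batch loss on the unit sphere, $\nabla$ is the spherical gradient, $h_n$ is a tangent vector field, and $\sigma>0$. The pairs $(\ell_n,h_n)$ are independent copies of a pair $(\ell,h)$. We call $L=\mathbb E\ell$ the risk and put $\mathcal Z=\{L=0\}$. On $\mathcal Z$, the only gradient noise is $\sigma h$.

The basic example is **mini-batch NRQ**:

$$\ell_n(x)=\tfrac12x^TA_nx,\qquad h_n(x)=(I-xx^T)\zeta_n,\qquad \zeta_n\sim N(0,I).\tag{2}$$

Here $p\ge3$, the matrices $A_n\succeq0$ are independent of $\zeta_n$, and $\ker\mathbb EA_n=\mathbb Re_1$. Replacing $A_n$ by its mean gives the model of [NRQ] with isotropic noise.

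### 2.2 Exact dynamics of direction and norm

Define

$$\varepsilon=-2\log(1-\lambda\eta)\sim2\lambda\eta,\qquad \gamma=\frac{\eta}{(1-\lambda\eta)|X|^2},\qquad t=\log\gamma.$$

Thus $\gamma$ is the effective learning rate. A prime marks the value after one step, and $\Delta=\angle(X,X')$ is the AU. Since $g\perp x$, we have $\tan\Delta=\gamma|g|$ and

$$x'=e^{-J/2}(x-\gamma g),\qquad t'=t+\varepsilon-J,\qquad J:=\log(1+\gamma^2|g|^2)\ge\Delta^2.\tag{3}$$

So $(x,\gamma)$ is a Markov chain. Throughout, $\mathbb P$ describes one step started from a stationary law of this chain. We do not need that law to be unique.

### 2.3 Characteristics of SMD

**Lemma 1.** *We have $\mathbb EJ=\varepsilon$, so $d\widehat{\mathbb P}=(J/\varepsilon)\,d\mathbb P$ is a probability measure. If $U$ is independent and uniform on $[0,1]$, then*

$$t+\varepsilon U\ \text{ under }\mathbb P\qquad\text{has the same law as}\qquad t+\varepsilon-UJ\ \text{ under }\widehat{\mathbb P}.\tag{4}$$

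The proof is in Appendix A. The first identity is the stationary form of a balance noted by Li & Arora (2019). The second is a level-crossing identity of the kind used in queueing theory.

Since $J\approx\Delta^2$ for small steps, $\mathbb EJ=\varepsilon$ resembles the equilibrium formula for the AU. However, it holds whether WD is offset by steady small steps or by rare large ones. The measure $\widehat{\mathbb P}$ records which steps offset it. This motivates the following definition.

**Definition 1.** Consider stationary laws along a sequence $(\varepsilon,\sigma)\to(0,0)$.

- The *AU is in equilibrium* if $\Delta^2/\varepsilon$ is uniformly integrable and its mean tends to $1$.
- The *norm is in equilibrium* if $|X|/m\to1$ in probability for some deterministic sequence $m$.

## 3 Analytical Results

The law of $(\ell,h)$ is fixed. Constants may depend on it and on fixed exponents, but never on $\varepsilon$, $\sigma$ or the stationary law.

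**Assumption 1.** The variable $K=1+\|\ell\|_{C^3}+\|h\|_{C^1}$ has finite moments of all orders, and $(\ell,-h)$ has the same law as $(\ell,h)$.

**Assumption 2.** The set $\mathcal Z$ is a nonempty compact smooth submanifold of the sphere, without boundary. At each $z\in\mathcal Z$, the Hessian of $L$ is positive definite on the normal space. The vector $h(z)$ lies in that space and has nondegenerate covariance there.

**Assumption 3.** For each $z\in\mathcal Z$, let $H$ be the restriction of $\nabla^2\ell(z)$ to the normal space. No nonzero proper subspace is almost surely invariant under $H$, and no constant $c$ satisfies $H^2=cH$ almost surely.

Assumption 3 says that mini-batches differ from one another in a nondegenerate way. It excludes full-batch training, whose edge-of-stability behavior is studied by Lyu et al. (2022). Section 4 verifies the assumptions in examples.

**Theorem 1.** *Under Assumptions 1–3, there is $c_0>0$ with the following property. For $1\le a<b<2$ there is $C$ such that, for all small $\varepsilon,\sigma$ and every stationary law,*

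$$\mathbb P\big(\Delta\ge u,\ L(x)<c_0\big)\le C\Big(\frac{\sigma^a}{u^a}+\frac{\varepsilon}{u^b}\Big),\qquad 0<u\le1.\tag{5}$$

*In particular, if $\varepsilon\to0$ and $\varepsilon/\sigma^2\to\infty$, then $\mathbb P(\Delta\ge\delta\sqrt\varepsilon,\ L<c_0)\to0$ for every $\delta>0$.*

The proof is in Appendix C. For a complete classification we must prevent the chain from staying at high loss.

**Assumption 4.** The set $\mathcal Z$ is finite, and the laws of $(H,h(z))$ at its points agree up to isometry. Also,

$$\mathbb E|\nabla\ell(x)|^2>0\quad\text{for all }x\notin\mathcal Z.\tag{6}$$

Finally, one of the following holds.

- (a) The model is mini-batch NRQ.
- (b) $L$ is $C^\infty$ and its critical points outside $\mathcal Z$ are nondegenerate. At each of them, with positive probability, $\nabla\ell$ has a nonzero component in the negative eigenspace of $\nabla^2L$.

**Lemma 2.** *Under Assumptions 1–2 and (6), for small $\varepsilon$, stationary laws exist and satisfy $\mathbb E(\gamma+\gamma^{-1})<\infty$. From any initialization, the time-averaged laws of the chain are tight, and all their limit points are stationary.*

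The proof is in Appendix A. Our results therefore describe long-run time averages from any initialization.

### 3.1 Equilibrium state of SMD

Under Assumption 4, write $h=h(z)$ and $\bar H=\mathbb EH$. On symmetric matrices define

$$\mathcal HQ=\bar HQ+Q\bar H,\qquad \mathcal SQ=\mathbb E[HQH],\qquad\mathcal T=\mathcal H^{-1}\mathcal S.$$

Let $\gamma_c$ be the reciprocal of the spectral radius of $\mathcal T$. This is the mean-square stability threshold. The function

$$\Psi(\gamma)=\gamma^2\sum_{n\ge0}\gamma^n\,\mathbb E\big[h^T(\mathcal T^nI)h\big]$$

increases from $0$ to $\infty$ on $(0,\gamma_c)$; see Appendix B. Define $\gamma_*$ by

$$\sigma^2\Psi(\gamma_*)=\varepsilon,\qquad\text{so that}\qquad\gamma_*\asymp\min(1,\sqrt\varepsilon/\sigma).\tag{7}$$

**Theorem 2.** *Let Assumptions 1–4 hold, and let $\varepsilon,\sigma\to0$.*

1. *If $\liminf(\log\varepsilon/\log\sigma)\ge2$, then $\gamma/\gamma_*\to1$ in probability.*
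2. *If $\varepsilon/\sigma^2\to R<\infty$, then the AU is in equilibrium, and in distribution*

$$\frac{\Delta}{\sqrt\varepsilon}\to\frac{|HY+h|}{(\mathbb E|HY+h|^2)^{1/2}},\qquad\frac{L(x)}{\sigma^2}\to\tfrac12Y^T\bar HY.$$

*Here $Y=0$ if $R=0$. Otherwise $Y$ is independent of $(H,h)$ and has the stationary law of the recursion $Y'=Y-\Psi^{-1}(R)(HY+h)$.*

The proof is in Appendix E.

*Remark 1.* For $R>0$, stationarity of $\mathbb E|Y|^2$ shows that the limit law of $L/\sigma^2$ has mean $R/(4\Psi^{-1}(R))$. The risk thus has scale $\varepsilon/(4\gamma_*)$. For small $R$ this is proportional to $\sigma\sqrt{2\lambda\eta}$, the scaling found in [NRQ].

### 3.2 Beyond equilibrium of SMD

**Theorem 3.** *Under Assumptions 1–4, the bound (5) holds without the restriction $L<c_0$. If also $\varepsilon\ge\sigma^a$ with $1\le a<b<2$, then for $0<u\le1$ and $\varepsilon\le\delta\le1$,*

$$\widehat{\mathbb P}(\Delta\le u)\le Cu^{2-b},\qquad\sup_{m}\ \mathbb P\big(\big|\log|X|-m\big|\le\delta\big)\le C\delta^{1-b/2}.\tag{8}$$

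*If moreover $\sigma\ge\varepsilon^k$ for a fixed $k$, there are $u_0,c>0$ such that, for small $\varepsilon$,*

$$\mathbb P(\Delta\ge u_0)\asymp\varepsilon,\qquad\mathbb P(L\ge u_0)\ge c\,\varepsilon.$$

The proof is in Appendix F. The theorem describes a sawtooth. Over $1/\varepsilon$ steps, WD lowers $\log|X|^2$ by $1$. All steps with $\Delta\le u$ together restore at most $Cu^{2-b}$ of this in expectation. The rest is restored by larger jumps, whose expected number is at most $Cu^{-b}$ however small $\lambda\eta$ is.

**Corollary 1 (Two sharp thresholds).** *Let Assumptions 1–4 hold, and take any stationary laws along any sequence $\lambda\eta,\sigma\to0$. Then*

$$\text{the AU is in equilibrium}\iff\lambda\eta=O(\sigma^2),$$

$$\text{the norm is in equilibrium}\iff\lambda\eta\le\sigma^{2-o(1)}.$$

*Proof.* Sufficiency follows from Theorem 2, after passing to subsequences. If $\varepsilon/\sigma^2$ is unbounded, the unrestricted bound (5) gives $\Delta^2/\varepsilon\to0$ in probability along a subsequence. This rules out AU equilibrium. If the second condition fails, then $\varepsilon\ge\sigma^a$ along a subsequence for some $a\in[1,2)$, and (8) rules out concentration of the norm. ∎

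*Remark 2.* Wan et al. (2021) observe that the AU can be steady while the norm is not. The reverse also happens. For $\lambda\eta=\sigma^2\log(1/\sigma)$, the effective learning rate converges to $\gamma_c$, yet $\Delta/\sqrt{2\lambda\eta}\to0$ in probability.

The next result replaces the formula $\mathbb E\Delta\approx\sqrt{2\lambda\eta}$ across all the regimes.

**Theorem 4.** *Let Assumptions 1–4 hold, and let $\varepsilon,\sigma\to0$ with $\sigma\ge\varepsilon^k$ for a fixed $k$.*

1. *Both $L/\sigma^2$ and $\Delta/\min(\sqrt\varepsilon,\sigma)$ are bounded in probability. The latter exceeds some $c>0$ with probability at least $c$.*
2. *If $m$ is the median of $\varepsilon$, $\sigma$ and $\sqrt\varepsilon$, then $c\,m\le\mathbb E\Delta\le m^{1-o(1)}$.*

The proof is in Appendix F. In this range, raising $\lambda\eta$ beyond $\sigma^2$ leaves the typical AU at order $\sigma$ and the typical risk at $O(\sigma^2)$. The additional WD is offset by rare steps.

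## 4 Examples

**Mini-batch NRQ.** Suppose that $\|A_n\|$ has all moments and that $H=A_n|_{e_1^\perp}$ satisfies Assumption 3. A point violating (6) is almost surely an eigenvector of $A_n$, and hence an eigenvector of $\mathbb EA_n$. It would span an invariant line in $e_1^\perp$, which is excluded. So all four assumptions hold, whatever the positive eigenvalues of $\mathbb EA_n$ are. If $A_n$ is the empirical second moment of $B$ standard Gaussian vectors in $e_1^\perp$, then $\mathbb EH^2=(1+p/B)I$, and

$$\gamma_c=\frac{2B}{B+p},\qquad\Psi(\gamma)=\frac{(p-1)\gamma^2}{1-\gamma/\gamma_c}.$$

**Normalized linear regression.** Take squared loss, standard Gaussian inputs, teacher $e_1$, and Gaussian label noise of variance $\sigma^2$. Then $L=1-x^{(1)}$, where $x^{(1)}=e_1^Tx$. The only other critical point is the maximum $-e_1$, where $\nabla\ell\ne0$ almost surely. All four assumptions hold, with case (b) of Assumption 4.

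**Overparameterized regression.** Let $f_1,\dots,f_n$, with $n\ge2$, be the outputs of a model on its training inputs, smooth on the sphere. Use squared loss, batches of size $B\ge2$ drawn with replacement, and fresh Gaussian label noise. Suppose that interpolating weights exist. Suppose also that at each of them the Gram matrix of $v_i=\nabla f_i$ is invertible and cannot be made block diagonal by a permutation.

Assumptions 1 and 2 then hold. Each $v_iv_i^T$ is a possible value of $H$, so an invariant subspace either contains $v_i$ or is orthogonal to it. The Gram condition makes every such subspace trivial. If $H^2=cH$, then $|v_i|^2=c$ for all $i$. A batch with exactly two distinct indices would then have rank two and trace $c$, which is impossible. So Theorem 1 applies.

## 5 Conclusion

Within our class, the comparison of $\lambda\eta$ with $\sigma^2$ decides whether SMD reaches equilibrium. As $\lambda\eta$ grows relative to $\sigma^2$, the AU leaves equilibrium first, and the norm follows once $\lambda\eta$ is polynomially larger. Steady rotation and recurrent spikes are both behaviors of one model, on opposite sides of these thresholds.

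We have treated one scale-invariant weight vector in fixed dimension, without momentum. For manifolds of minimizers we have proved only the breakdown direction. We have determined the frequency of jumps, but have not shown that they are regularly spaced.

## Appendix A. Preliminaries

Throughout, $\varepsilon$ and $\sigma$ are small. Write $\mathbb E_1$ for expectation given the current state, and set

$$d=\operatorname{dist}(x,\mathcal Z),\qquad w=d+\sigma,\qquad j=\mathbb E_1J.$$

A *cutoff* is a Lipschitz function $\chi(t)$ with values in $[0,1]$. We describe its support in terms of $\gamma=e^t$.

**Proof of Lemma 1.** Let $f\ge0$ be continuous with compact support, and let $F$ be a primitive. Since $F$ is bounded, $\mathbb EF(t')=\mathbb EF(t)$. Hence

$$\mathbb E\int_t^{t+\varepsilon}f=\mathbb E\int_{t+\varepsilon-J}^{t+\varepsilon}f.$$

Letting $f\uparrow1$ gives $\mathbb EJ=\varepsilon$. Dividing the identity by $\varepsilon$ gives (4). ∎

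**A stationarity inequality.** For a bounded function $\phi$ of the state, $\mathbb E[\chi(t)\phi]=\mathbb E[\chi(t')\phi']$. Therefore

$$\big|\mathbb E[\chi(t)(\phi'-\phi)]\big|\le\operatorname{Lip}(\chi)\,\mathbb E[(\varepsilon+J)|\phi'|]\le2\varepsilon\operatorname{Lip}(\chi)\sup|\phi|.\tag{9}$$

This lets us treat each range of $\gamma$ separately, at a cost $O(\varepsilon)$.

**Size of a step.** Almost surely $\ell$ and $\nabla\ell$ vanish on $\mathcal Z$. So $|g|\le CKw$ and $\mathbb E_1\Delta^s\le C\min(1,\gamma w)^s$ for each $s>0$.

Choose $c_0$ so that $\mathcal N=\{L<c_0\}$ lies in a tubular neighborhood of $\mathcal Z$ on which $L\asymp d^2\asymp|\nabla L|^2$ and $\mathbb E|h(x)|^2\ge c$. On $\mathcal N$, symmetry gives

$$\mathbb E_1|g|^2=\mathbb E_1|\nabla\ell|^2+\sigma^2\mathbb E_1|h|^2\asymp w^2.$$

By the Paley–Zygmund and Markov inequalities, the event $\{|g|\ge cw,\ K\le C\}$ has conditional probability at least $c$. We call such a step *regular*. Regular steps and Jensen's inequality give

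$$j\asymp\log(1+\gamma^2w^2)\ \text{ on }\mathcal N,\qquad\mathbb E[\min(1,\gamma w)^2;\mathcal N]\le C\varepsilon.\tag{10}$$

Under (6), the statement about regular steps and (10) hold on the whole sphere, by compactness.

**Linearization.** Near $\mathcal Z$ write $x=\exp_z(y)$, with $y$ normal to $\mathcal Z$. Express $y$ in a local orthonormal frame, and extend it to a smooth map on the sphere. For bounded $\gamma$, Taylor's formula gives, within the chart,

$$g=Hy+\sigma h(z)+O(Kw^2),\qquad y'=y-\gamma(Hy+\sigma h(z))+O(\gamma K^2w^2).\tag{11}$$

In particular, $g$ is normal to $\mathcal Z$ at $z$ up to $O(Kw^2)$. Under Assumption 4 we use one map $y$ for all points of $\mathcal Z$, with frames in which the laws of $(H,h)$ coincide.

**Proof of Lemma 2.** On a regular step, $\gamma'\le C/\sigma$. Hence

$$\mathbb E_1\gamma'\le e^\varepsilon(1-c)\gamma+C/\sigma,\qquad\mathbb E_1[1/\gamma']\le e^{-\varepsilon}/\gamma+C\gamma.$$

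For small $\varepsilon$, these bound $\limsup_n\mathbb E(\gamma_n+\gamma_n^{-1})$ by a number independent of the initial state. Truncation and Fatou's lemma transfer the bound to every stationary law. The chain is Feller, so the Krylov–Bogoliubov argument gives the remaining claims. ∎

## Appendix B. The Linearized Step

**Lemma 3.** *Fix $z\in\mathcal Z$ and $\gamma>0$, and put $M=I-\gamma H$. For each $s>0$ there are $\kappa_s>0$ and a probability measure $\nu$ on matrices of norm one such that $V_s(y)=\int|Gy|^s\nu(dG)$ satisfies*

$$V_s(y)\asymp|y|^s,\qquad\mathbb EV_s(My)=\kappa_sV_s(y).$$

*The function $s\mapsto\kappa_s^{1/s}$ is nondecreasing, and $\kappa_s=1$ for at most one $s$.*

*Proof.* Let $\Pi_n$ be a product of $n$ independent copies of $M$, and let $m_n=\mathbb E\|\Pi_n\|^s$. By submultiplicativity, $\kappa_s:=\lim m_n^{1/n}=\inf m_n^{1/n}$. Assumption 3 gives $m_1>0$. So $D(\rho)=\sum_{n\ge0}\rho^{-n}m_n$ diverges as $\rho\downarrow\kappa_s$. The function

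$$V^\rho(y)=D(\rho)^{-1}\sum_{n\ge0}\rho^{-n}\mathbb E|\Pi_ny|^s$$

has the form $\int|Gy|^s\nu_\rho(dG)$, with $\nu_\rho$ a probability measure on matrices of norm one. It satisfies $\mathbb EV^\rho(My)=\rho\,(V^\rho(y)-|y|^s/D(\rho))$. A weak limit of $\nu_\rho$ gives the eigenvalue equation.

The zero set of $V_s$ is a proper subspace, almost surely invariant under $M$. It is therefore $\{0\}$, and then $\kappa_s>0$. It follows that $\mathbb E|\Pi_ny|^s\asymp\kappa_s^n|y|^s$, and Jensen's inequality gives the monotonicity.

Suppose that $\kappa_s=\kappa_r=1$ with $s<r$, and put $\tilde V=V_r^{s/r}$. By Jensen's inequality, $\mathbb E\tilde V(\Pi_ny)$ is nonincreasing in $n$. If it eventually fell below $\tilde V(y)$ for every unit $y$, compactness would give a uniform contraction and hence $\kappa_s<1$.

So equality holds for some $y\ne0$ and all $n$. Strict concavity gives $V_r(\Pi_ny)=V_r(y)$ almost surely. The orbit of $y$ under the semigroup generated by the support of $M$ is therefore bounded. It spans the space by Assumption 3, so the semigroup is bounded. Since $M$ is symmetric, $\|M\|\le1$ almost surely.

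Now $m_n\ge1$ forces $\|\Pi_n\|=1$ almost surely, so $\kappa_2=1$. Write $V_2(y)=y^TQy$ with $Q\succ0$. Taking traces in $\mathbb E[MQM]=Q$ gives $\mathbb E\operatorname{Tr}(Q(I-M^2))=0$. Thus $M^2=I$ almost surely, that is, $H^2=(2/\gamma)H$. This contradicts Assumption 3. ∎

**The mean-square threshold.** The maps $\mathcal S$ and $\mathcal H^{-1}Q=\int_0^\infty e^{-r\bar H}Qe^{-r\bar H}dr$ preserve positive definiteness. For $V_2=y^TQy$, the eigenvalue equation reads

$$Q-\gamma\mathcal TQ=\gamma^{-1}(1-\kappa_2)\,\mathcal H^{-1}Q.$$

Hence $\kappa_2-1$ has the sign of $\gamma-\gamma_c$. We use two consequences.

- At $\gamma=\gamma_c$, we have $\mathcal HQ=\gamma_c\mathcal SQ$, and $\kappa_{5/2}>1$ by Lemma 3.
- For $\gamma>\gamma_c$, some $s\in[1,2)$ has $\kappa_s>1$. Indeed, for $s$ near $2$, continuity gives $\mathbb EV_2(My)^{s/2}\ge\theta V_2(y)^{s/2}$ for all $y$, with $\theta>1$.

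Positivity also gives $\|\mathcal T^nI\|=\|\mathcal T^n\|\ge\gamma_c^{-n}$. Since $\mathbb Ehh^T\succ0$, the series $\Psi$ diverges at $\gamma_c$. Its coefficients are positive, so $\Psi(\gamma)/\gamma^2$ is increasing.

## Appendix C. Proof of Theorem 1

The key point is that (9) bounds a moment whenever its drift has a definite sign. Either sign will do.

**Lemma 4.** *Let Assumptions 1–3 hold, and let $0<s\le2$.*

1. *For some $\gamma_0\in(0,1)$, we have $\mathbb E[\gamma w^s;\,\mathcal N,\gamma\le\gamma_0]\le C(\sigma^s+\varepsilon)$.*
2. *If $\kappa_s\ne1$ at $(z_1,\gamma_1)\in\mathcal Z\times(0,\infty)$, this state has a neighborhood $\mathcal U$ with $\mathbb E[w^s;\mathcal U]\le C(\sigma^s+\varepsilon)$. If $s\ge1$ and $\kappa_s>1$, the bound improves to $C\varepsilon$.*
3. *For some $\Gamma>1$, we have $\mathbb E[\min(1,\gamma w)^s;\,\mathcal N,\gamma\ge\Gamma]\le C\varepsilon$.*

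*Proof of 1.* On $\mathcal N$, for $\gamma\le2\gamma_0$ with $\gamma_0$ small,

$$\mathbb E_1L'-L\le-\gamma|\nabla L|^2+C\gamma^2w^2\le-c\gamma w^2+C\gamma\sigma^2.$$

Take $\phi=(\min(L,c_0)+\sigma^2)^{s/2}$. Concavity gives $\mathbb E_1\phi'-\phi\le-c\gamma w^s+C\sigma^s$ on $\mathcal N$. Outside $\mathcal N$, we have $\phi'\le\phi$. Apply (9) with a cutoff equal to $1$ for $\gamma\le\gamma_0$ and $0$ for $\gamma\ge2\gamma_0$.

*Proof of 2.* Let $M,h,V=V_s$ refer to $(z_1,\gamma_1)$, and put $s_1=\min(s,1)$. The integral form of $V$ gives

$$|V(y+e)-V(y)|\le C(|y|+|e|)^{s-s_1}|e|^{s_1}.$$

Within distance $\delta$ of $(z_1,\gamma_1)$, formula (11) therefore yields

$$\mathbb E_1V(y')=\mathbb E_1V(My-\gamma_1\sigma h)+O\big((\delta+\sigma)^{s_1}w^s\big).$$

The first term on the right is $\kappa_sV(y)+O(w^{s-s_1}\sigma^{s_1})$. For small $\delta$, Young's inequality gives

$$\operatorname{sgn}(\kappa_s-1)\,\big(\mathbb E_1V(y')-V(y)\big)\ge cw^s-C\sigma^s.\tag{12}$$

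This estimate is valid for every $s>0$ with $\kappa_s\neq1$.

If $s\ge1$, then $V$ is even and convex. Symmetry of $h$ gives $\mathbb E_1V(My-\gamma_1\sigma h)\ge\max(\kappa_sV(y),c\sigma^s)$. So when also $\kappa_s>1$, the term $C\sigma^s$ can be dropped from (12).

Choose a smooth bump $\psi(x)\ge0$, equal to $1$ near $z_1$, that is a function of $z$ times a function of $d$ constant near $0$. Choose a cutoff $\chi$ equal to $1$ near $\gamma_1$. Take their supports so small that (12) holds there and $\operatorname{supp}\psi\subset\mathcal N$. Put $\phi=\psi V(y)$.

Along $\mathcal Z$, the gradient of $\psi$ is tangent to $\mathcal Z$. So for $x\in\mathcal N$ and $\gamma$ in the support of $\chi$, (11) gives $\mathbb E_1|\psi'-\psi|\le Cw^2\le Cj$. For $x\notin\mathcal N$, the function $\psi$ changes only if $\Delta\ge c$, so the same bound $Cj$ holds. Thus

$$\mathbb E_1\phi'-\phi=\psi\,\big(\mathbb E_1V(y')-V(y)\big)+O(j).$$

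Now apply (9), (12) and $\mathbb Ej=\varepsilon$.

*Proof of 3.* Take $\phi=\min(1,\gamma w)^s$, and let $\gamma\ge\Gamma_1$ with $\Gamma_1$ large. There are three cases.

- If $\gamma w\le1/\Gamma_1$, a regular step has $x'=z-\gamma g+O(w+\gamma^2w^2)$ and $\gamma'\ge\gamma/2$. Since $g$ is nearly normal to $\mathcal Z$, we get $d'\ge c\gamma w$, with $c$ independent of $\Gamma_1$. Hence $\mathbb E_1\phi'\ge c\Gamma_1^s\phi\ge2\phi$.
- If $x\in\mathcal N$ and $\gamma w>1/\Gamma_1$, then $j$ is bounded below.
- If $x\notin\mathcal N$, then $\phi=1$, and $\phi'<1$ requires $J\ge c$.

In all cases $\mathbb E_1\phi'-\phi\ge\phi\mathbf 1_{\mathcal N}-Cj$. Apply (9) with a cutoff equal to $0$ below $\Gamma_1$ and $1$ above $\Gamma=2\Gamma_1$. ∎

**Proof of Theorem 1.** Use parts 1 and 3 of Lemma 4 with $s=a$. At each point of $\mathcal Z\times[\gamma_0,\Gamma]$, Lemma 3 shows that $\kappa_a\ne1$ or $\kappa_b\ne1$. Cover this compact set by finitely many neighborhoods from part 2. The rest of $\mathcal N\times[\gamma_0,\Gamma]$ has $d\ge c$, so it has probability $O(\varepsilon)$ by (10).

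We have covered $\{x\in\mathcal N\}$ by finitely many events $E$, each satisfying $\mathbb E[\Delta^s;E]\le C(\sigma^s+\varepsilon)$ for some $s\in\{a,b\}$. For small $\gamma$ this uses $\gamma^a\le\gamma$. Markov's inequality gives (5) for $\sigma\le u\le1$. For $u<\sigma$ the bound is trivial. ∎

## Appendix D. Global Estimates

From now on Assumptions 1–4 hold.

**Lemma 5.** *For $0<\theta<1$, we have $\mathbb E[\gamma^{1+\theta}d^2;\gamma\le1]\le C\varepsilon$.*

*Proof in case (a).* Let $\mu$ be the smallest positive eigenvalue of $\mathbb EA_n$. Set

$$\beta=\tfrac23\mu,\qquad v=\frac{\sqrt\beta\,x^{(1)}}{\sigma\sqrt\gamma},\qquad m=\gamma\sin^2d,\qquad r=\gamma x^TA_nx.$$

Since $A_ne_1=0$, formula (3) gives $v'=e^{-\varepsilon/2}\tilde v$, where $\tilde v=(1+r)v+\sqrt{\beta m}\,\zeta$ and $\zeta$ is an independent standard normal variable. Let $f(v)=\log(1+v^2)$, which is integrable by Lemma 2. As $f(v')\ge f(\tilde v)-\varepsilon$, stationarity gives

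$$\mathbb E[f(\tilde v)-f(v)]\le\varepsilon.$$

We have $0\le r\le CKm$ and $\mathbb E_1r\ge\mu m$. With $q=v^2/(1+v^2)$, the derivatives of $f$ satisfy $vf'(v)=2q$ and $f''(v)/2\ge1-3q$. The functions $v^2f''$, $vf'''$ and $f'''$ are bounded. So for $m\le1$, Taylor's formula gives

$$\mathbb E_1f(\tilde v)-f(v)\ge m\big(2\mu q+\beta(1-3q)\big)-Cm^{3/2}=\beta m-Cm^{3/2}.$$

This is at least $\beta m/2$ when $m\le m_0$, for a small constant $m_0$.

For $m>m_0$ the drift is at least $-C$. Indeed, $f((1+r)v)\ge f(v)$, and $f(v(1+\tau\zeta))-f(v)\ge\min(0,2\log|1+\tau\zeta|)$. The last expression has mean bounded below uniformly in $\tau$, because $\mathbb P(|1+\tau\zeta|\le\delta)\le C\delta$ for $\delta\le1/2$.

Since $\gamma w\ge m$, the event $m>m_0$ has probability $O(\varepsilon)$ by (10). Hence $\mathbb E\min(1,m)\le C\varepsilon$. This implies the claim, because $d\le\pi/2$.

*Proof in case (b).* Applying (9) to $\phi=L$, and using (10), gives

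$$\mathbb E[\gamma|\nabla L|^2;\gamma\le1]\le C\varepsilon.\tag{13}$$

By (10) and (13), it remains to treat small $\gamma$ near each of the finitely many critical points $x_0\notin\mathcal Z$. As in Pemantle (1990), we measure distance from the stable manifold of $-\nabla L$.

Locally this manifold is the zero set of a smooth map $\omega$, whose differential at $x_0$ is the projection onto the negative eigenspace. Extend $\omega$ smoothly to the sphere. Invariance of the manifold gives $d\omega(-\nabla L)=\Lambda(x)\omega$ near $x_0$, with $\Lambda$ smooth and $\Lambda(x_0)\succ0$. Also $\mathbb E_1|d\omega(g)|^2\ge c$ near $x_0$.

Let $r=|\omega|^2+T\min(\gamma,1)$ and $\tilde r=|\omega(x')|^2+T\gamma e^{-J}$. For $x$ near $x_0$ and $\gamma$ small depending on $T$, we have $\tilde r\le r'$ and

$$\mathbb E_1(\tilde r-r)\ge c\gamma(|\omega|^2+\gamma),\qquad\mathbb E_1(\tilde r-r)^2\le C\gamma^2(|\omega|^2+\gamma),$$

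with $c,C$ independent of $T$. Use the inequality $\rho^\theta\ge1+\theta(\rho-1)-(\rho-1)^2$, valid for $\rho\ge0$, together with $\gamma/r\le1/T$. For a large fixed $T$ we obtain

$$\mathbb E_1(r')^\theta-r^\theta\ge c\gamma r^{\theta-1}(|\omega|^2+\gamma)\ge c\gamma^{1+\theta}.$$

Apply (9) to $\phi=\psi r^\theta$, where $\psi$ is a smooth bump equal to $1$ near $x_0$, with a cutoff to small $\gamma$. Since $\nabla\psi$ is supported away from critical points, the error from $\psi$ is at most $C\,\mathbb E_1|\psi'-\psi|\le C(\gamma|\nabla L|^2+j)$. Its mean is $O(\varepsilon)$ by (13). ∎

**Lemma 6.**

1. *For fixed $0<\Gamma_1<\Gamma_2$, we have $\widehat{\mathbb P}(\gamma\ge\Gamma_2)\le C\,\mathbb P(\gamma\ge\Gamma_1)$.*
2. *For fixed $\Gamma$, we have $\widehat{\mathbb E}[J;\gamma\le\Gamma]\le C\,\widehat{\mathbb E}[w^2;\gamma\le\Gamma]$.*
3. *Let $\varepsilon,\sigma\to0$ with $\sigma\ge\varepsilon^k$. For some $\Gamma$, the event $\gamma>\Gamma$ has vanishing probability under both measures. The variable $J$ is bounded in $\widehat{\mathbb P}$-probability. The variables $\gamma_*/\gamma$ and $w/(\sigma+\sqrt\varepsilon)$ are bounded in $\mathbb P$-probability.*

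*Proof.* Put $t_1=\log\Gamma_1$. By (4),

$$\mathbb P(t\ge t_1)\ge\widehat{\mathbb P}(t-UJ\ge t_1)=\varepsilon^{-1}\mathbb E\min\big(J,(t-t_1)_+\big).$$

For $\gamma\ge\Gamma_2$, a regular step has $cj\le J\le C(t-t_1)$. This proves part 1. Part 2 follows from $\mathbb E_1J^2\le C\gamma^4w^4\le Cw^2j$ for $\gamma\le\Gamma$.

For part 3 we may take $k\ge1$. Lemma 4(3) with $s=1/(2k)$, together with (10), gives $\mathbb P(\gamma\ge\Gamma)\le C\varepsilon\sigma^{-s}\to0$. After enlarging $\Gamma$, parts 1 and 2 give the claims about $\widehat{\mathbb P}$. By Lemma 5 and (7), for small $\delta$,

$$\widehat{\mathbb P}(\gamma\le\delta\gamma_*)\le C\varepsilon^{-1}\mathbb E[\gamma^2(d^2+\sigma^2);\gamma\le\delta\gamma_*]\le C\sqrt\delta.$$

Since $J$ is bounded in $\widehat{\mathbb P}$-probability, (4) shows that $\gamma_*/\gamma$ is bounded in $\mathbb P$-probability. Finally, $\gamma w/\sqrt\varepsilon$ is bounded in probability by (10), and $\sqrt\varepsilon/\gamma_*\asymp\sigma+\sqrt\varepsilon$. ∎

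## Appendix E. Proof of Theorem 2

Assume $\varepsilon\le\sigma^{2-o(1)}$, so that Lemma 6(3) applies. Write $|y|_Q^2=y^TQy$. For bounded $\gamma$, a second-order Taylor expansion gives

$$\mathbb E_1|y'|_Q^2-|y|_Q^2=y^T(\gamma^2\mathcal SQ-\gamma\mathcal HQ)y+\gamma^2\sigma^2\mathbb E|h|_Q^2+O\big(\|Q\|(\gamma d^3+\gamma^2w^3)\big).\tag{14}$$

The terms linear in $\sigma$ vanish by symmetry. The formula holds on the whole sphere, since away from $\mathcal Z$ every term is $O(\gamma\|Q\|)$.

**Step 1: $\gamma$ does not exceed $\gamma_c$.** Fix $\delta>0$. By Appendix B, each $\gamma\ge\gamma_c+\delta$ has $\kappa_s>1$ for some $s\in[1,2)$. Use the improved bound in Lemma 4(2) on a finite cover, Lemma 4(3) with $s=1$ for large $\gamma$, and (10) away from $\mathcal Z$. Since $w\ge\sigma$, for some $s<2$ we get

$$\mathbb P(\gamma\ge\gamma_c+\delta)\le C\varepsilon\sigma^{-s}\to0.$$

By Lemma 6(1), also $\widehat{\mathbb P}(\gamma\ge\gamma_c+\delta)\to0$ for every $\delta>0$.

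**Step 2: $w\to0$ in $\widehat{\mathbb P}$-probability.** Take $V_2$ and $V_{5/2}$ at $\gamma_c$. Let $W$ be a $C^2$ function on the sphere that equals $V_2(y)-V_{5/2}(y)$ near $\mathcal Z$ and is positive off $\mathcal Z$.

We claim that there are $c_1,\delta_0>0$ such that, whenever $0<\delta\le\delta_0$, $\gamma\le\gamma_c+\delta$ and $W<c_1$,

$$\mathbb E_1W'-W\le-c\gamma d^{5/2}+C\gamma^2(\delta w^2+\sigma^2).\tag{15}$$

Leaving the region where $W=V_2-V_{5/2}$ has conditional probability $O(\gamma^3w^3)$. By (14), the drift of $V_2$ is

$$\gamma(\gamma-\gamma_c)\,\mathbb E_1V_2(Hy)+O(\gamma^2\sigma^2+\gamma d^3).$$

If $|\gamma-\gamma_c|\le\delta_0$, estimate (12) shows that $V_{5/2}$ has drift at least $cw^{5/2}$, which absorbs the cubic errors. If $\gamma<\gamma_c-\delta_0$, the first term in the display is at most $-c\gamma d^2$. The drift of $V_{5/2}$ is then $O(\gamma d^{5/2}+\gamma^2w^{5/2})$, because its Hessian is $O(|y|^{1/2})$. In both cases (15) follows for small $c_1$.

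Put $r=\sigma^2+\min(W,c_1)$. Then $r\asymp w^2$, and $\mathbb E_1(r'-r)^2\le C\gamma^2w^4$ for bounded $\gamma$. For $0<\beta<1$ let $\phi=r^{1+\beta}$. We use

$$\rho^{1+\beta}\le1+(1+\beta)(\rho-1)+\beta(\rho-1)^2\quad(\rho\ge0),\qquad r^\beta\sigma^2\le C\sigma^{2\beta}w^2.$$

In the range of (15), these give

$$\mathbb E_1\phi'-\phi\le-c\gamma d^5+C(\delta+\beta+\sigma^{2\beta})\,j,\tag{16}$$

with constants independent of $\delta$ and $\beta$.

Now let $\chi(t)=e^t/(1+e^t)$. Since $\chi(t')\le e^\varepsilon\chi(t-J)$, stationarity and (10) give

$$\mathbb E[\chi(t-J)\phi'-\chi(t)\phi]\ge-\varepsilon\,\mathbb E[\chi(t)\phi]\ge-C\varepsilon^{3/2}.$$

We bound the conditional mean of $\chi(t-J)\phi'-\chi(t)\phi$ from above in three regions.

- If $\gamma\le\gamma_c+\delta$ and $W<c_1$, it is at most $\chi(t)$ times the right side of (16).
- If $\gamma\le\gamma_c+\delta$ and $W\ge c_1$, then $\phi'\le\phi$. Regular steps give the bound $-c\gamma^3$.
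- If $\gamma>\gamma_c+\delta$, it is at most $C\,\mathbb E_1(w')^2\le Cj$. By Step 1, this region contributes $o(\varepsilon)$.

Hence

$$\mathbb E[\gamma^3d^5;\gamma\le\gamma_c+\delta]\le C(\delta+\beta)\varepsilon+o(\varepsilon).$$

As $\delta$ and $\beta$ are arbitrary, Step 1 gives $\widehat{\mathbb P}(\gamma\ge v,\ d\ge u)\to0$ for all $u,v>0$. For $\sigma\le u$ and $v\le1$, Lemma 5 gives $\widehat{\mathbb P}(\gamma<v,\ d\ge u)\le C\sqrt v$. So $w\to0$ under $\widehat{\mathbb P}$. By Lemma 6(2), the same is true of $J$, and hence of $w'\le w+\Delta$.

**Step 3: identification of $\gamma$.** Fix a small $\delta>0$, and allow constants to depend on it. Let $\gamma_1=(1\pm\delta)\gamma_*$, and suppose that $\gamma_1\le\gamma_c/(1+\delta)$. This always holds for the minus sign.

Set $Q=\sum_{n\ge1}(\gamma_1\mathcal T)^nI$. Then $\mathcal HQ=\gamma_1\mathcal S(I+Q)$ and $\|Q\|\le C\gamma_*$. By (11), $j=\gamma^2\mathbb E_1|Hy+\sigma h|^2+O(\gamma^2w^3)$ for bounded $\gamma$. Adding (14) gives, for $\delta\gamma_*\le\gamma\le2\gamma_c$,

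$$j+\mathbb E_1|y'|_Q^2-|y|_Q^2=\gamma(\gamma-\gamma_1)\,y^T\mathcal S(I+Q)y+\frac{\gamma^2}{\gamma_1^2}\sigma^2\Psi(\gamma_1)+O(wj).\tag{17}$$

Multiply by a cutoff $\chi$ that is supported in this range and has bounded Lipschitz constant. Take expectations and divide by $\varepsilon$. By (9), the term involving $|y'|_Q^2-|y|_Q^2$ is $O(\mathbb E(w')^2+\widehat{\mathbb E}(w')^2)=o(1)$. The error term is $O(\widehat{\mathbb E}w)=o(1)$. Also, $\widehat{\mathbb E}\chi=\mathbb E\chi+o(1)$ by (4) and Step 2.

For the plus sign, take $\chi$ supported in $\{\gamma\ge\gamma_1\}$. For the minus sign, take it supported in $\{\gamma\le\gamma_1\}$. Since $\Psi(\gamma)/\gamma^2$ is increasing, we get respectively

$$\mathbb E\chi\ge(1+\delta)^2\,\mathbb E\chi-o(1),\qquad\mathbb E\chi\le(1-\delta)^2\,\mathbb E\chi+o(1).$$

In both cases $\mathbb E\chi\to0$. If the plus sign violates $\gamma_1\le\gamma_c/(1+\delta)$, Step 1 already gives $\mathbb P(\gamma\ge(1+\delta)^3\gamma_*)\to0$. Step 1 also controls $\gamma\ge\frac32\gamma_c$, and Lemma 6(3) controls $\gamma\le2\delta\gamma_*$. Letting $\delta\to0$ proves part 1.

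**Step 4: the limit laws.** Let $\varepsilon/\sigma^2\to R>0$, and put $\bar\gamma=\Psi^{-1}(R)<\gamma_c$. By Lemma 6(3), $d/\sigma$ is tight. By (11) and part 1, any limit $Y$ of $y/\sigma$ has a law invariant under $Y'=Y-\bar\gamma(HY+h)$. Since $\kappa_2<1$, iterating this recursion shows that the invariant law is unique and has a finite second moment.

For this linear recursion, (17) holds without error, with $\gamma=\gamma_1=\bar\gamma$ and $\sigma=1$. Taking expectations gives $\bar\gamma^2\,\mathbb E|HY+h|^2=R$. The stated limits now follow from (11) and $\tan\Delta=\gamma|g|$.

If $R=0$, then $\gamma_*\to0$ and $\varepsilon\sim\gamma_*^2\sigma^2\mathbb E|h|^2$. Lemma 5 with $\theta=1/2$, together with part 1, gives $d/\sigma\to0$ in probability. The limits follow with $Y=0$.

In either case, the limit of $\Delta^2/\varepsilon$ has mean $1$, while $\mathbb E\Delta^2\le\mathbb EJ=\varepsilon$. Fatou's lemma gives convergence of the means. For nonnegative variables converging in distribution, this implies uniform integrability. ∎

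## Appendix F. Proofs of Theorems 3 and 4

**Proof of Theorem 3.** Lemma 5 with $\theta=b-1$, together with (10), gives $\mathbb E[\Delta^b;x\notin\mathcal N]\le C\varepsilon$. This removes the restriction in (5).

If $\varepsilon\ge\sigma^a$, then $\mathbb P(\Delta\ge u)\le C\varepsilon u^{-b}$ for $u\le1$. Since $J\le C\Delta^2$ when $\Delta\le1$, integration gives

$$\mathbb E\min(J,u^2)\le C\,\mathbb E\min(\Delta^2,u^2)\le C\varepsilon u^{2-b}.$$

The first bound in (8) follows. For an interval $I$ of length $4\delta$, identity (4) gives

$$\mathbb P(t\in I)\le\widehat{\mathbb E}\min(1,5\delta/J)=\varepsilon^{-1}\mathbb E\min(J,5\delta)\le C\delta^{1-b/2}.$$

Since $t+2\log|X|$ is constant, this is the second bound.

Now let $\sigma\ge\varepsilon^k$. By (8) and Lemma 6(3), there are constants such that

$$\widehat{\mathbb P}(\Delta\ge u_0,\ J\le C,\ \gamma\le\Gamma)\ge\tfrac12.$$

So $\mathbb P(\Delta\ge u_0)\ge c\varepsilon$. The upper bound follows from $\mathbb E\Delta^2\le\varepsilon$.

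Lemma 6(2) now gives $\widehat{\mathbb E}[w^2;\gamma\le\Gamma]\ge c$. As $w$ is bounded and $\sigma$ is small, $\widehat{\mathbb P}(d\ge c,\gamma\le\Gamma)\ge c$. On this event $j\le C$, so $\mathbb P(d\ge c)\ge c\varepsilon$. Decreasing $u_0$ gives the claim about $L$. ∎

**Proof of Theorem 4.** We may take $k\ge1$. When $\varepsilon\le\sigma^2$, Lemma 6(3) shows that $w/\sigma$ is bounded in probability.

When $\varepsilon>\sigma^2$, the same lemma shows that $\gamma$ is tight in $(0,\infty)$. On any compact range of $\gamma$, use Lemma 4(2) on a finite cover, with exponents $s\in\{1/k,1/(2k)\}$, and use (10) away from $\mathcal Z$. Since $\varepsilon\le\sigma^s$, Markov's inequality again shows that $w/\sigma$ is bounded in probability.

We have $L\le Cw^2$, $\Delta\le CK\gamma w$ and $\mathbb E\Delta^2\le\varepsilon$. These give the upper bounds in part 1. With probability bounded below, $\gamma\ge c\gamma_*$ and the step is regular. On that event $\Delta\ge c\gamma_*\sigma\asymp\min(\sqrt\varepsilon,\sigma)$. This proves part 1.

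Part 1 gives $\mathbb E\Delta\ge c\min(\sqrt\varepsilon,\sigma)$. Also, $\mathbb E\Delta\ge c\,\mathbb E[J;J\le C]\ge c\varepsilon$ by Lemma 6(3). Together these give $\mathbb E\Delta\ge cm$.

For the upper bound, $\mathbb E\Delta\le\sqrt\varepsilon$ always holds. Integrating the unrestricted bound (5), with $a=1$, over $u\ge\sigma+\varepsilon$ gives $\mathbb E\Delta\le C_b(\sigma+\varepsilon)^{2-b}$ for every $b\in(1,2)$. Since $m\asymp\min(\sqrt\varepsilon,\sigma+\varepsilon)$, letting $b\downarrow1$ completes the proof. ∎
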